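\documentclass[11pt,letterpaper]{article}

\usepackage[vmargin=1.1in,hmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{flushleft}
{\LARGE \textbf{MST Sparsification by Tournaments\\in the Congested Clique}\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\paragraph{Abstract.} Korhonen proved that $O(k)$ deterministic rounds of the congested clique suffice to discard all but $O(n^{1+1/2^k})$ edges of a graph with $O(\log n)$-bit weights and still retain a minimum spanning forest. We give a short, self-contained proof that needs no routing protocol. Each node plays a knockout tournament among its own edges, and two rounds of direct messages then leave $O(n \log n)$ edges. A standard halving step, applied $k$ times, lowers this to at most $2n + (n \log_2 n)/2^k$, which implies Korhonen's bound for every $k \ge 1$.

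\section{Introduction}

\paragraph{MST in the congested clique.} The \emph{congested clique} consists of nodes $V = \{1,\dotsc,n\}$ that work in synchronous rounds, with one $O(\log n)$-bit message per round for each ordered pair of nodes. In the minimum spanning tree (MST) problem, the input is a weighted graph on $V$, and every node starts out knowing the edges incident to it. As usual, weights have $O(\log n)$ bits. We count rounds with messages that can hold two weighted edges; another choice changes the count by a constant factor. Throughout, $n \ge 2$ and logarithms are binary.

Lotker et al.~\cite{lotker} solved the problem deterministically in $O(\log\log n)$ rounds. Randomised algorithms taking $O(\log\log\log n)$, $O(\log^* n)$ and $O(1)$ rounds were then found by Hegeman et al.~\cite{hegeman}, Ghaffari and Parter~\cite{gp}, and Jurdzi\'nski and Nowicki~\cite{jn}, respectively. Finally, Nowicki~\cite{nowicki} reached $O(1)$ rounds deterministically.

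\paragraph{MST sparsification.} Korhonen~\cite{korhonen} showed how to find, deterministically and in $O(k)$ rounds, a set of $O(n^{1+1/2^k})$ edges that contains a minimum spanning forest. His proof builds a sequence of increasingly coarse vertex partitions and maintains a bound on the number of edges between any two parts. In each phase, the edges between two parts are brought to one node by Lenzen's routing theorem~\cite{lenzen} and thinned to a forest. This is the simplest earlier proof we know of, and the account in~\cite[Section~3.1]{nowicki} follows it. Nowicki's constant-round algorithm also implies the result, but it uses both Korhonen's technique and Lenzen's routing as subroutines.

We prove Korhonen's theorem by a different argument, in the following sharper form.

\begin{theorem}\label{thm}
Let $G = (V,E)$ be a graph with $O(\log n)$-bit edge weights, and let $k \ge 1$ be an integer. In $2k+3$ rounds, the congested clique can deterministically compute a set $E' \subseteq E$ that contains a minimum spanning forest of $G$ and satisfies
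\[ |E'| \;\le\; 2n + \frac{n \log n}{2^k} \;\le\; 2n^{1+1/2^k}. \]
Each node learns which of its incident edges belong to $E'$.
\end{theorem}

The idea is that if $ua$ is lighter than $ub$, then Kruskal's algorithm has already connected $u$ to $a$ when it reaches $ub$, so $ub$ may be treated as a link between $a$ and $b$. A tournament pairs up the edges at $u$ so that each block of a fixed binary subdivision of $V$ gets at most one such link from $u$. One node per block can therefore collect all links of that block in a single round and keep a forest of them. This gives $O(n \log n)$ edges at once, with no routing and no induction over partitions. The only fact we take from outside is the cycle rule for minimum spanning forests.

In particular, the same five rounds give $O(n^{1+\varepsilon})$ edges for every constant $\varepsilon > 0$, where~\cite{korhonen} uses a number of rounds that grows as $\log(1/\varepsilon)$. Up to constant factors, Theorem~\ref{thm} already follows from~\cite{nowicki}, so our contribution is the proof.

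Several ingredients are known. Keeping a forest on each of many small vertex sets is the source of sparsity in~\cite{korhonen}, and earlier in the MapReduce algorithm of Karloff et al.~\cite{ksv}. Trading an edge for a link between two neighbours is the basic move of graph linearisation~\cite{onus}. The halving step (Lemma~\ref{lem:halve}) is the familiar merging of local forests, also called filtering~\cite{dehne,lattanzi}. We are not aware of an earlier use of the tournament step (Lemma~\ref{lem:tournament}).

\section{MST Sparsification by Tournaments}

Order the edges by weight, breaking ties by the identifiers of their endpoints. From now on, \emph{lighter} refers to this strict order. Let $F$ be the minimum spanning forest that Kruskal's algorithm~\cite{kruskal} produces from it. The \emph{cycle rule} says that an edge is not in $F$ if its endpoints are joined by a walk of lighter edges.

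\begin{definition}
A \emph{$d$-cover} consists of a set $E_v \subseteq E$ for each node $v$, known to $v$, such that $|E_v| \le d$ for all $v$ and $F \subseteq \bigcup_v E_v$.
\end{definition}

Let $h = \lceil \log n \rceil$. Theorem~\ref{thm} follows from the two lemmas below. We obtain an $(h+1)$-cover from Lemma~\ref{lem:tournament}, apply Lemma~\ref{lem:halve} $k$ times, and take $E' = \bigcup_v E_v$. Every edge of $E'$ is then held by one of its endpoints, which informs the other in a last round, for a total of $2k+3$ rounds. With $x = (\log n)/2^k$, we have
\[ \frac{|E'|}{n} \;\le\; \Bigl\lceil \frac{h+1}{2^k} \Bigr\rceil \;\le\; 2 + x \;\le\; 2 \cdot 2^x \;=\; 2n^{1/2^k}, \]
since $h + 1 \le \log n + 2^k$ and $2^x \ge 1 + x \ln 2 \ge 1 + x/2$.

\begin{lemma}\label{lem:tournament}
An $(h+1)$-cover can be computed in two rounds.
\end{lemma}

\begin{proof}
Splitting $\{1,\dotsc,n\}$ in half recursively gives a binary tree of depth $h$ with leaf set $V$. Identify each inner vertex with the set of leaves below it, and call this set a \emph{block}. Every node lies in at most $h$ blocks. There are $n-1$ blocks, so we can fix a different node as the \emph{referee} of each.

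Each node $u$ locally plays a knockout tournament on this tree. Every edge $uv$ starts at the leaf $v$ and moves towards the root. When two edges arrive at the same block, they play a \emph{match}, and only the lighter one continues. Thus $u$ has at most one match at each block, and every edge at $u$ except the lightest loses a match. We write $(u,a,b)$ for a match in which $ua$ beats $ub$. If it is played at block $B$, then $a,b \in B$. The two rounds are as follows.
\begin{enumerate}
\item Each node sends each of its matches, as a pair of weighted edges, to the referee of the block where it was played.
\item The referee of $B$ starts with an edgeless graph on $B$ and scans the matches it received in order of their losing edges, lightest first. At match $(u,a,b)$, if $a$ and $b$ are not yet connected in this graph, it adds the \emph{link} $ab$ and \emph{keeps} the edge $ub$. The links form a forest on $B$, so fewer than $|B|$ edges are kept. The referee sends these edges to distinct nodes of $B$.
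\end{enumerate}
Let $E_v$ consist of the edges that $v$ receives in round 2, together with the lightest edge at $v$, if there is one. Then $|E_v| \le h+1$.

Suppose that an edge $e = ub$ lies in no $E_v$. Then $e$ is not the lightest edge at $u$, so it lost a match $(u,a,b)$. As $e$ was never kept, a path of links already joined $a$ to $b$ when this match was scanned. Each link $a'b'$ on the path came from an earlier match $(u',a',b')$. The loser of that match was kept, so it differs from $e$ and is therefore lighter than $e$; the winner is lighter still. Now start with the edge $ua$ and follow the path, replacing each link $a'b'$ by the two edges $u'a'$ and $u'b'$. This is a walk in $G$ from $u$ to $b$ whose edges are all lighter than $e$. By the cycle rule, $e \notin F$.
\end{proof}

\begin{lemma}\label{lem:halve}
Given a $d$-cover, for a globally known $d \le 2n$, two rounds suffice to compute a $\lceil d/2 \rceil$-cover in which every node holds only edges incident to it.
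\end{lemma}

\begin{proof}
We use the nodes $i = 1, \dotsc, \lceil d/2 \rceil$ as referees.
\begin{enumerate}
\item Each node $v$ divides $E_v$ into $\lceil d/2 \rceil$ groups of at most two edges and sends group $i$ to referee $i$.
\item Each referee considers the set of edges it received and deletes every edge that is the heaviest on some cycle in this set. What remains is a forest. The referee roots each tree and sends every non-root vertex the edge to its parent.
\end{enumerate}
The new set $E_v$ consists of the edges that $v$ receives in round 2. They are incident to $v$, and there is at most one from each referee. By the cycle rule, no edge of $F$ was deleted.
\end{proof}

\end{document}
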